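\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{mythm}{\bf Theorem}
\newtheorem{myass}{\bf Assumption}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{myrem}{\bf Remark}

\title{\LARGE \bf Sharp relay gains for leader-follower synchronization of wave PDEs with unknown boundary inputs over directed switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of identical strings is considered, each actuated at one end and attached to a strictly passive linear load at the other. The leader has an unknown input, and the followers have matched disturbances that differ from this input by at most $D>0$. Each follower applies a relay of amplitude $K$ to a weighted sum of relative boundary displacements and velocities. The graph is directed and switches arbitrarily within a finite family of graphs rooted at the leader. An index $\gamma\in[0,1]$ is defined by a convex problem that involves one agent only. If $\gamma<(K-D)/(K+D)$, all Lipschitz initial errors converge to zero, exponentially after a finite reaching time, with constants independent of the graphs and of the number of agents. If $\gamma>(K-D)/(K+D)$, tracking fails for some periodically switching network and some follower disturbances. In the first case, small unmatched disturbances obey an ISS estimate and do not propagate between agents. For a pure damper load, the critical amplitude is found in closed form, both for constant and for time-varying displacement gains.
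\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{leader-follower synchronization}, a group of agents has to reproduce the motion of a leader by comparing local measurements with those of its neighbors. The task is hardest when the leader is driven by an input that no follower knows. For integrator agents, Cao and Ren \cite{CaoRen} solved it by applying a signum function to the local disagreement.

Less is known for agents governed by PDEs. Sliding-mode boundary protocols for diffusion processes were designed in \cite{Pilloni,OrlovCPDE}. Bipartite consensus of wave equations was studied under disturbances in \cite{Chen20}, and on a fixed directed graph in \cite{Chen21}. In \cite{Gabriel}, hyperbolic agents track signals generated by a known finite-dimensional model. In \cite{Bi}, parabolic agents on a directed cycle track a reference available to all of them. Unknown boundary inputs of a single wave equation can be rejected by sign feedback or by disturbance estimation, see \cite{GuoJin,Cordova,Humaloja}.

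The starting point of this work is the paper of Aguilar, Orlov and Pisano \cite{AOP}. They proved exponential synchronization and input-to-state stability (ISS) for strings coupled by a linear PD boundary protocol, with an unforced leader and a fixed undirected graph. They left two problems open: tracking a leader with an unknown input by a discontinuous protocol, and allowing directed, switching graphs. The two are treated together here, for the signum of their PD signal.

For first-order integrators, such a relay works once its amplitude exceeds the bound on the unknown inputs. A string, however, returns the control to the actuator as a reflected wave, so a larger relay also creates a larger perturbation. On a directed graph, some agents can build up these waves while others hold the group away from the leader. The contribution is to determine when this happens. Throughout, the load is strictly passive, the initial data are Lipschitz, the graph is rooted at the leader at each instant, and communication has no delay.

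i. The critical relay amplitude for global tracking on all such networks is identified (Theorem~\ref{th:main}). Above it, the convergence estimate does not depend on the network. Below it, tracking fails for some network and some matched follower disturbances. The critical value itself is not decided.

ii. Above the critical amplitude, unmatched disturbances below a network-independent level satisfy an ISS estimate in which each follower is affected only by its own disturbances (Theorem~\ref{th:iss}).

iii. For the agents of \cite{AOP}, with damping coefficient $c_0$, the threshold is computed explicitly (Theorem~\ref{th:const}). For $c_0\ge3$, no constant gains give global tracking on all networks.

iv. For the same agents, a decreasing displacement gain gives tracking, at a polynomial rate, whenever $K/D>\max\{1,c_0-1,c_0^{-1}-1\}$. No bounded gain schedule improves this bound, even on fixed directed rings (Theorem~\ref{th:sched}).

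Several ingredients are borrowed. The reduction of a string with a set-valued boundary law to a difference relation is used systematically in \cite{Chitour}. Arguing at an extremal agent is standard in consensus theory \cite{Moreau}. The multipliers below are causal versions of those of Zames and Falb \cite{ZF}, although they enter an $L^1$ condition instead of a frequency inequality. Necessity of an $\ell^1$ small-gain condition under time-varying perturbations goes back to \cite{Dahleh}, and exactness of a Zames--Falb test for arbitrarily many copies of a discrete-time plant was shown in \cite{Kharitenko}. To our knowledge, the criterion and the thresholds obtained here are new.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:track} contains the main theorem, and Section~\ref{sec:iss} the ISS analysis. Section~\ref{sec:explicit} derives the explicit tuning rules, and Section~\ref{sec:concl} lists open questions.

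\section{Mathematical Preliminaries and Notations}\label{sec:prelim}

\subsection{Useful definitions and properties}

Write $x_+=\max\{x,0\}$. Let $\Sgn x=\{\sgn x\}$ for $x\neq0$ and $\Sgn0=[-1,1]$, applied componentwise to vectors. Relations between signals hold almost everywhere.

All measures are real and locally finite on $[0,\infty)$. The unit mass at $\tau$ is $\delta_\tau$, and $\delta=\delta_0$. A function on $[0,\infty)$ is identified with the measure having that density, and $\one$ is the unit step. For a measure $m$, the symbols $\|m\|\in[0,\infty]$, $\hat m$ and $m*x$ denote its total variation, its Laplace transform and its convolution with $x$. In convolutions, signals given for $t\ge0$ are extended by zero.

For $\lambda>0$, let $\W_\lambda$ be the convolution algebra of measures that consist of countably many atoms and a density and satisfy $\int e^{\lambda t}d|m|<\infty$. Two classical facts are used.
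\begin{itemize}
\item An element $m$ is invertible in $\W_\lambda$ if and only if $\inf\{|\hat m(s)|:\operatorname{Re}s\ge-\lambda\}>0$ \cite{DV}.
\item Let $\Lambda(\alpha,\varphi)$ be affine in each variable and continuous in $\alpha$, where $\alpha$ ranges over a compact convex set and $\varphi$ over a convex set. Then $\min_\alpha\sup_\varphi\Lambda=\sup_\varphi\min_\alpha\Lambda$ (the Kneser--Fan theorem, see \cite{Sion}).
\end{itemize}

\begin{mylem}\label{lem:scalar}
Let $\alpha\ge0$ be a measure of mass at most one, supported in $[\ell_0,\ell_1]\subset(0,\infty)$. Let $S\ge0$ be a locally bounded signal on $[0,\infty)$, and let $c\ge0$ and $\lambda,\Delta>0$.

(a) If $S\le\alpha*S+ce^{-\lambda t}$, then $S\le c/(1-e^{-\lambda\ell_0})$.

(b) If $S\le\bar S$, and $S\le(\alpha*S-\Delta)_+$ for $t\ge t_1$, then $S=0$ for $t\ge t_1+\ell_1\bar S/\Delta$.
\end{mylem}
\begin{IEEEproof}
In (a), the essential supremum of $S$ on $[0,(j+1)\ell_0)$ exceeds the one on $[0,j\ell_0)$ by at most $ce^{-\lambda j\ell_0}$. In (b), induction on $j\ge0$ gives $S\le(\bar S-(j+1)\Delta)_+$ for $t\ge t_1+j\ell_1$.
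\end{IEEEproof}

\subsection{Graph definitions and properties}

A graph on the nodes $0,1,\dots,n$ is given by weights $a_{ij}\ge0$, with $1\le i\le n$, $0\le j\le n$ and $j\ne i$. Node $0$ is the leader, and $a_{ij}>0$ means that $i$ receives data from $j$. The graph is \emph{rooted} if every node can be reached from $0$ along a directed path. Its matrix $\M\in\rea^{n\times n}$ is defined by
\[
(\M\sigma)_i=\sum_{j\neq i}a_{ij}(\sigma_i-\sigma_j),\qquad \sigma_0:=0 .
\]

\begin{mylem}\label{lem:graph}
Let the graph be rooted and let $K>0$.

(a) If $\sigma\ne0$, there is an index $i$ with $|\sigma_i|=\max_j|\sigma_j|$ and $\sigma_i(\M\sigma)_i>0$.

(b) For each $z\in\rea^n$, the inclusion $\sigma\in z-K\Sgn(\M\sigma)$ has a unique solution $\sigma=\Phi_\M(z)$, and $\Phi_\M$ is globally Lipschitz.
\end{mylem}
\begin{IEEEproof}
(a) After a change of sign, $\max_j\sigma_j=\max_j|\sigma_j|>0$. The set of maximizers does not contain the leader, so some edge enters it from outside. At the receiving node $i$, all terms of $(\M\sigma)_i$ are nonnegative and one is positive.

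(b) The matrix $\M$ is diagonally dominant with nonpositive off-diagonal entries, and it is nonsingular by (a). It is therefore a nonsingular M-matrix, and $Q\M+\M^TQ$ is positive definite for some positive diagonal $Q$ \cite[Ch.~6]{BP}. By congruence, so is $Q\M^{-1}+\M^{-T}Q$. With $e=\M\sigma$, the inclusion reads
\[
Q\M^{-1}e+KQ\Sgn e\ni Qz .
\]
The left side is the sum of a strongly monotone linear map and the subdifferential of $K\sum_iQ_{ii}|e_i|$. It is maximal and strongly monotone, so its inverse is everywhere defined, single-valued and Lipschitz.
\end{IEEEproof}

\section{Distributed Relay Tracking for Networked Wave Processes}\label{sec:track}

For $\varsigma\in(0,1)$ and $t>0$, the leader ($i=0$) and the followers ($i=1,\dots,n$) are governed by
\begin{align}
u_{i,tt}(\varsigma,t)&=u_{i,\varsigma\varsigma}(\varsigma,t),\label{eq:pde}\\
u_{i,\varsigma}(0,t)&=c_0u_{i,t}(0,t)+\int_0^\infty h(\tau)\,u_{i,t}(0,t-\tau)\,d\tau,\label{eq:load}\\
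u_{0,\varsigma}(1,t)&=q_0(t),\qquad u_{i,\varsigma}(1,t)=q_i(t)+\psi_{1,i}(t)\quad(i\ge1).\label{eq:act}
\end{align}
Here $q_1,\dots,q_n$ are the controls, while the leader's input $q_0$ and the matched disturbances $\psi_{1,i}$ are unknown. The choice $h=0$ gives the agents of \cite{AOP}. A nonzero $h$ describes a load with internal dynamics. The tracking errors are $\tilde u_i=u_i-u_0$.

\begin{myass}\label{as:graph}
The weights $a_{ij}(t)$ are measurable and take finitely many values, and the graph is rooted at every instant.
\end{myass}

No dwell time is required.

\begin{myass}\label{as:load}
The load is strictly passive: $c_0>0$, $h\in\W_\lambda$ for some $\lambda>0$, and $c_0+\operatorname{Re}\hat h(\mathrm{i}\omega)>0$ for all $\omega\in\rea$.
\end{myass}

\begin{myass}\label{as:data}
The signals $q_0$ and $\psi_{1,i}$ are measurable and locally bounded, and $d_i=\psi_{1,i}-q_0$ satisfies $|d_i|\le D$ for a given $D>0$. The initial displacements are Lipschitz. The initial velocities and the past velocities at $\varsigma=0$ are bounded.
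\end{myass}

The size of the initial error is measured by
\[
X=\max_i\Big\{\|\tilde u_i(\cdot,0)\|_\infty+\|\tilde u_{i,\varsigma}(\cdot,0)\|_\infty+\|\tilde u_{i,t}(\cdot,0)\|_\infty+\esssup_{t<0}|\tilde u_{i,t}(0,t)|\Big\}.
\]
A solution is a weak solution of \eqref{eq:pde} that is Lipschitz on bounded time intervals and meets the boundary conditions almost everywhere. The traces of its derivatives exist along characteristics.

\begin{myrem}
Some damping is indispensable. If $c_0=0$ and $h=0$, the leader motion $\frac{2D}{\pi}\cos\frac{\pi\varsigma}{2}\cos\frac{\pi t}{2}$ has $|q_0|\le D$ and vanishes at $\varsigma=1$. Displacement and velocity measurements at that end cannot distinguish it from rest.
\end{myrem}

\subsection{Problem Statement}

The goal is pointwise tracking,
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\max_{\varsigma\in[0,1]}|\tilde u_i(\varsigma,t)|=0,\qquad i=1,\dots,n,
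\end{equation}
for every $n$ and for all networks and data allowed by Assumptions~\ref{as:graph} and~\ref{as:data}. Introduce the boundary signals
\[
y_i=\tilde u_i(1,\cdot),\qquad v_i=\dot y_i,\qquad w_i=\tilde u_{i,\varsigma}(1,\cdot)=q_i+d_i .
\]
The local interaction protocol is
\begin{equation}\label{eq:protocol}
q(t)\in-K\Sgn\big(\M(t)\sigma(t)\big),\qquad \sigma=v+ky,
\end{equation}
with amplitude $K>0$ and displacement gain $k>0$. It is the discontinuous part of the second-order law of \cite{CaoRen}. It is memoryless and bounded, and it uses only differences between the boundary measurements of neighbors. The problem is to find the pairs $(K,k)$ for which it achieves \eqref{eq:goal}.

\subsection{Convergence analysis}

From now on, $C$ denotes positive constants that may depend on $c_0,h,D$ and the gains, but not on $n$, the network or the data. Define the load impedance $Z$, the reflection kernel $R$ and the boundary admittance $G$ by
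\[
Z=c_0\delta+h,\qquad R=\delta_2*(\delta-Z)*(\delta+Z)^{-1},\qquad G=(\delta+R)*(\delta-R)^{-1}.
\]
The next lemma concerns one follower, whose index is omitted. It uses the waves $A=\frac12(\tilde u_t-\tilde u_\varsigma)$ and $B=\frac12(\tilde u_t+\tilde u_\varsigma)$. When no position is indicated they are evaluated at $\varsigma=1$, so that $v=A+B$ and $w=B-A$.

\begin{mylem}\label{lem:model}
Under Assumption~\ref{as:load}, the following holds for every sufficiently small $\lambda>0$.

(a) The measures $R$, $G$ and $G^{-1}$ belong to $\W_\lambda$. Both $R$ and $G-\delta$ are supported in $[2,\infty)$, and $\hat G(0)>0$.

(b) There are signals $A^0,v^0$, determined by the initial error, such that
\begin{equation}\label{eq:io}
A=R*B+A^0,\qquad v=G*w+v^0,\qquad |A^0|+|v^0|\le CXe^{-\lambda t}.
\end{equation}

(c) If $|y|+|v|\le m(t)$ and $m(t)e^{\lambda t}$ is nondecreasing, then $\max_\varsigma|\tilde u(\varsigma,t)|\le C\big(m(t)+Xe^{-\lambda t}\big)$.

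(d) If $w$ is bounded on $\rea$ and $\dot y=G*w$ on $\rea$, then $y$ and $w$ are the displacement and slope at $\varsigma=1$ of a solution of \eqref{eq:pde}--\eqref{eq:load} whose first derivatives are bounded by $C\|w\|_\infty$.
\end{mylem}
\begin{IEEEproof}
(a) The function $\operatorname{Re}\hat Z$ is bounded and harmonic in the right half-plane, and it has a positive lower bound on the imaginary axis. Hence it has one for $\operatorname{Re}s\ge0$ and, by uniform continuity, for $\operatorname{Re}s\ge-\lambda$ with $\lambda$ small. Thus $\delta+Z$ is invertible and $|(1-\hat Z)/(1+\hat Z)|$ is bounded by a constant less than one. After decreasing $\lambda$, the same holds for $|\hat R|$, so $\delta\pm R$ are invertible. The other claims follow from $G-\delta=2R*(\delta-R)^{-1}$ and $|\hat R(0)|<1$.

(b) The waves satisfy $A_t+A_\varsigma=0$ and $B_t-B_\varsigma=0$. Hence $B(0,t)=B(1,t-1)$ and $A(1,t)=A(0,t-1)$, up to terms that are supported in $[0,1]$ and bounded by $X$. Condition \eqref{eq:load} becomes
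\begin{equation}\label{eq:left}
(\delta+Z)*A(0,\cdot)=(\delta-Z)*B(0,\cdot)-\zeta,\qquad \zeta(t)=\int_t^\infty h(\tau)\tilde u_t(0,t-\tau)\,d\tau,
\end{equation}
where $|\zeta|\le CXe^{-\lambda t}$. This gives the first relation in \eqref{eq:io}. Substituting $B=A+w$ and $v=w+2A$ gives the second, with $v^0=2(\delta-R)^{-1}*A^0$.

(c) One has $A=(\delta+R)^{-1}*(R*v+A^0)$ and $B=v-A$. The interior waves are obtained from $B$ and the initial data through \eqref{eq:left} and delays of length at most one. Such delays, and convolutions with elements of $\W_\lambda$, preserve a bound of the form $C(m(t)+Xe^{-\lambda t})$. Finally, $\tilde u(\varsigma,t)=y(t)-\int_\varsigma^1(B-A)(x,t)\,dx$.

(d) Put $A=\frac12(G-\delta)*w$ and $B=A+w$ on $\rea$. Then $A=R*B$. The waves $A(t+1-\varsigma)$ and $B(t-1+\varsigma)$, together with the last formula in (c), define the required solution.
\end{IEEEproof}

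The kernel from $w$ to $\sigma$ is $G_k=(\delta+k\one)*G$. For a measure $\alpha$, let
\[
\beta_\alpha=(\delta-\alpha)*G_k-\delta .
\]
The \emph{index} of the agent is
\begin{equation}\label{eq:index}
\gamma(k)=\inf\big\{\|\beta_\alpha\|:\ \alpha\text{ is a probability measure on }[0,\infty)\big\}.
\end{equation}
This is a convex problem, and the choice $\alpha=\delta$ shows that $\gamma(k)\le1$.

To describe its dual, let $\mathcal F$ be the set of continuous functions $\varphi:(-\infty,0]\to[-1,1]$ with compact support. The value $\varphi(0)$ need not vanish. For $\varphi\in\mathcal F$, the response $\sigma_\varphi=G_k*\varphi$ is continuous on $(-\infty,0]$ and vanishes for large negative times.

\begin{mylem}\label{lem:dual}
(a) If $\gamma(k)<\mu<1$, there is a probability measure $\alpha$ with compact support in $(0,\infty)$ such that $\|\beta_\alpha\|<\mu$.

(b) The index satisfies
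\begin{equation}\label{eq:dual}
\gamma(k)=\sup_{\varphi\in\mathcal F}\Big[\sigma_\varphi(0)-\varphi(0)-\max_{t\le0}\sigma_\varphi(t)\Big].
\end{equation}
\end{mylem}

Thus $\gamma(k)$ measures how far $\sigma$ can exceed its own past maximum at the moment when an input bounded by one is switched off.

\begin{IEEEproof}
For $\alpha\ge0$ of mass at most one, put $\bar\alpha(t)=1-\alpha([0,t])$ and
\begin{equation}\label{eq:H}
H_\alpha=(\delta-\alpha)*(\delta+k\one)=\delta-\alpha+k\bar\alpha .
\end{equation}
Then $\beta_\alpha=H_\alpha*G-\delta$. Since $G$ and $G^{-1}$ are finite measures, $\|\beta_\alpha\|$ is finite exactly when $\bar\alpha$ is integrable. In particular, $\|\beta_\alpha\|=\infty$ if the mass of $\alpha$ is less than one.

(a) Take a probability measure with $\|\beta_\alpha\|<\mu$. It differs from $\delta$, so $\alpha=p\delta+(1-p)\alpha'$, where $p<1$ and $\alpha'$ is a probability measure on $(0,\infty)$. Then $\beta_\alpha=-p\delta+(1-p)\beta_{\alpha'}$, and $\beta_{\alpha'}$ has no atom at zero. Hence $\|\beta_\alpha\|=p+(1-p)\|\beta_{\alpha'}\|$, which forces $\|\beta_{\alpha'}\|<\mu$.

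Now move the mass of $\alpha'$ outside $[\ell_0,\ell_1]$ to the nearest endpoint. This changes $H_{\alpha'}$ in norm by at most
\[
2\alpha'\big((0,\ell_0)\cup(\ell_1,\infty)\big)+k\ell_0+k\int_{\ell_1}^\infty\bar\alpha'(t)\,dt,
\]
which tends to zero as $\ell_0\to0$ and $\ell_1\to\infty$.

(b) Consider
\[
\Lambda(\alpha,\varphi)=\int\varphi(-s)\,d\beta_\alpha(s)=\sigma_\varphi(0)-\varphi(0)-\int\sigma_\varphi(-s)\,d\alpha(s).
\]
The nonnegative measures of mass at most one form a weak-$*$ compact convex set, on which $\Lambda(\cdot,\varphi)$ is continuous. Since $\sup_\varphi\Lambda=\|\beta_\alpha\|$, the opening observation gives $\min_\alpha\sup_\varphi\Lambda=\gamma(k)$. Since $\max\sigma_\varphi\ge0$, the value of $\min_\alpha\Lambda$ is the bracket in \eqref{eq:dual}. The minimax theorem completes the proof.
\end{IEEEproof}

The main result compares the index with the relative margin of the relay,
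\begin{equation}\label{eq:mu}
\mu=\frac{K-D}{K+D}.
\end{equation}

\begin{mythm}\label{th:main}
Consider the agents \eqref{eq:pde}--\eqref{eq:act} with the protocol \eqref{eq:protocol}, and let Assumption~\ref{as:load} hold. For all networks and data satisfying Assumptions~\ref{as:graph} and~\ref{as:data}, the closed loop has a unique global solution.

(a) If $\gamma(k)<\mu$, there are $C,\lambda>0$, depending only on $c_0,h,k,K,D$, such that every such solution satisfies $\sigma(t)=0$ for $t\ge T_0:=CX$, and
\begin{equation}\label{eq:rate}
\max_{i}\max_{\varsigma\in[0,1]}|\tilde u_i(\varsigma,t)|\le CXe^{-\lambda(t-T_0)_+},\qquad t\ge0 .
\end{equation}

(b) If $\gamma(k)>\mu$, there are an integer $n$, a periodic piecewise constant network satisfying Assumption~\ref{as:graph}, and data satisfying Assumption~\ref{as:data}, such that $\tilde u_i(\varsigma,t)\ge1$ for all $i\ge1$, $\varsigma$ and $t$. Each graph of this network is acyclic and has depth at most two.

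The critical amplitude is therefore $D\,\frac{1+\gamma(k)}{1-\gamma(k)}$, and no amplitude suffices if $\gamma(k)=1$.
\end{mythm}

\begin{IEEEproof}
\emph{Well-posedness.} Suppose that the solution is known up to time $2j$. By \eqref{eq:io}, $A$ is then known and bounded on $[2j,2j+2]$. Since $\sigma=2A+d+ky+q$, Lemma~\ref{lem:graph}(b) shows that on this interval \eqref{eq:protocol} is equivalent to
\[
\dot y=\Phi_{\M(t)}\big(2A(t)+d(t)+ky\big)-ky .
\]
The right side is measurable in $t$. It is uniformly Lipschitz in $y$ because $\M(t)$ takes finitely many values. This determines $y$, and then $v$, $w=v-2A$ and $B=v-A$. Induction on $j$ gives a unique global solution.

\medskip
\emph{Proof of (a).} Take $\alpha$ from Lemma~\ref{lem:dual}(a), take $\lambda\le k$ in Lemma~\ref{lem:model}, and set
\[
\Delta=K-D-\|\beta_\alpha\|(K+D)>0 .
\]
Convolve the identity $\sigma_i=(\delta+k\one)*v_i+ky_i(0)\one$ with $\delta-\alpha$. By \eqref{eq:io} and \eqref{eq:H},
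\begin{equation}\label{eq:key}
\sigma_i=\alpha*\sigma_i+w_i+\beta_\alpha*w_i+\xi_i,\qquad \xi_i=H_\alpha*v_i^0+ky_i(0)\bar\alpha .
\end{equation}
Both $H_\alpha$ and $\bar\alpha$ have compact support, so $|\xi_i|\le C_1Xe^{-\lambda t}$ for some constant $C_1$.

Let $S(t)=\max_i|\sigma_i(t)|$. At a time when $S(t)>0$, choose $i$ by Lemma~\ref{lem:graph}(a). For this follower $q_i=-K\sgn\sigma_i$, and hence $w_i\sgn\sigma_i\le-(K-D)$. Moreover, $|w_i|\le K+D$ at all times. Multiplying \eqref{eq:key} by $\sgn\sigma_i(t)$ gives
\begin{equation}\label{eq:S}
S\le\big(\alpha*S-\Delta+C_1Xe^{-\lambda t}\big)_+ .
\end{equation}
The network does not appear in this inequality.

Lemma~\ref{lem:scalar}(a) gives $S\le CX$. The exponential term in \eqref{eq:S} is at most $\Delta/2$ for $t\ge t_1:=2C_1X/(\lambda\Delta)$. Lemma~\ref{lem:scalar}(b) then gives $S=0$ for $t\ge T_0=CX$. Since $v_i=\dot y_i=\sigma_i-ky_i$, it follows that
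\begin{equation}\label{eq:yv}
|y_i|+|v_i|\le CXe^{-\lambda(t-T_0)_+},
\end{equation}
and Lemma~\ref{lem:model}(c) yields \eqref{eq:rate}.

\medskip
\emph{Proof of (b).} If $K\le D$, take one follower with $\tilde u_1\equiv1$, $q_1=-K$ and $d_1=K$. Let $K>D$ from now on. Choose $D'\in(0,D)$ such that $K_\pm=K\pm D'$ satisfy $\gamma(k)>K_-/K_+$.

The plan is to build one periodic motion in which $\sigma$ is near its maximum only while the input equals $-K_-$. Time shifts of this motion then take turns as the extremal agent.

\emph{Step 1: a peak of $\sigma$ under a negative input.} By \eqref{eq:dual}, there are $\varphi\in\mathcal F$, supported in some interval $[-\ell,0]$, and $\varepsilon>0$ such that
\begin{equation}\label{eq:peak}
K_+\big(\sigma_\varphi(0)-\varphi(0)\big)-K_-\ge S_0+5\varepsilon,\qquad S_0:=K_+\max_{t\le0}\sigma_\varphi(t)\ge0 .
\end{equation}
For $\eta\in(0,K_+]$ and large $L\ge2$, define on $\rea$
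\[
w^*(t)=\begin{cases}K_+\varphi(t),&t\le0,\\-K_-,&0<t\le L,\\ \eta,&L<t\le L',\\0,&t>L',\end{cases}
\]
where $L'$ is fixed by $\int w^*=0$. Let $\sigma^*=G_k*w^*$. Then $\sigma^*\le S_0$ for $t\le0$.

The difference $\sigma^*-w^*=(G-\delta)*w^*+k\one*G*w^*$ is continuous on $(-\infty,2)$, because $G-\delta$ is supported in $[2,\infty)$. Hence $\sigma^*(0+)$ equals the left side of \eqref{eq:peak}. There is thus $\theta\in(0,2)$, independent of $\eta$ and $L$, such that $\sigma^*\ge S_0+4\varepsilon$ on $(0,\theta)$.

\emph{Step 2: return to rest without a second peak.} Let $W(t)=\int_{-\infty}^tw^*$. This function has compact support and is nonpositive for $t\ge L$. Put $\bar G(t)=G((t,\infty))$ and $F=G-k\bar G\in\W_\lambda$. Since $G*\one=\hat G(0)\one-\bar G$,
\begin{equation}\label{eq:split}
\sigma^*=k\hat G(0)W+F*w^* .
\end{equation}
Choose $\eta$ and $\tau$ so that $\eta\|F\|\le\varepsilon/2$ and $K_+|F|([\tau,\infty))\le\varepsilon/2$. Then $\sigma^*\le\varepsilon$ for $t\ge L+\tau$.

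For $L<t<L+\tau$, one has $W(t)\le W(0)-K_-L+\eta\tau$ and $|F*w^*|\le K_+\|F\|$. Since $\hat G(0)>0$, a sufficiently large $L$ makes $\sigma^*\le0$ on this interval. With this $L$, we have $\sigma^*\le S_0+\varepsilon$ everywhere outside $(0,L]$.

\emph{Step 3: a periodic motion.} By \eqref{eq:split}, $\sigma^*$ decays exponentially as $t\to\infty$, and it vanishes for $t<-\ell$. Let $w^P,W^P,\sigma^P$ be the sums of the translates of $w^*,W,\sigma^*$ by all integer multiples of $P$. For large $P$, one has $|w^P|\le K_+$ and, modulo $P$,
\begin{equation}\label{eq:gap}
w^P=-K_-\ \text{on }(0,L],\qquad \sigma^P\ge S_0+3\varepsilon\ \text{on }(0,\theta),\qquad \sigma^P\le S_0+2\varepsilon\ \text{outside }(0,L].
\end{equation}
The periodic function $y^P=G*W^P$ satisfies $\dot y^P=G*w^P$ and $\dot y^P+ky^P=\sigma^P$.

By dominated convergence, $\sigma^P$ has one-sided limits everywhere. It is therefore a uniform limit of $P$-periodic step functions. Choose such a step function $\sigma^\circ$ with
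\[
|\sigma^\circ-\sigma^P|\le\varepsilon':=\min\Big\{\frac\varepsilon3,\ \frac{D-D'}{2\|G^{-1}\|}\Big\}.
\]
Let $y^\circ$ be the periodic solution of $\dot y^\circ+ky^\circ=\sigma^\circ$, and let $w^\circ=G^{-1}*\dot y^\circ$. Then $k|y^\circ-y^P|\le\varepsilon'$ and $|\dot y^\circ-\dot y^P|\le2\varepsilon'$. Consequently,
\begin{equation}\label{eq:wclose}
|w^\circ-w^P|\le D-D' .
\end{equation}

\emph{Step 4: the network.} Take $n>P/\theta$, keep the leader at rest, and set
\[
y_i(t)=Y+y^\circ(t+iP/n),\qquad w_i(t)=w^\circ(t+iP/n),\qquad \sigma_i(t)=kY+\sigma^\circ(t+iP/n).
\]
By Lemma~\ref{lem:model}(d), these are the boundary signals of solutions of \eqref{eq:pde}--\eqref{eq:load}. Fix the constant $Y$ so large that all $\sigma_i>0$ and all $\tilde u_i\ge1$.

Let $i_*(t)$ be the least index that maximizes $\sigma_i(t)$. Define the weights
\[
a_{i_*0}=1,\qquad a_{ii_*}=\frac{\sigma_i}{\sigma_{i_*}},\qquad a_{i0}=1-\frac{\sigma_i}{\sigma_{i_*}}\qquad(i\ne i_*),
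\]
and let all other weights vanish. They are periodic step functions, and each graph is rooted and acyclic, with depth at most two. It remains to split $w_i$ into a control satisfying \eqref{eq:protocol} and an admissible disturbance.

For $i\neq i_*$, one has $(\M\sigma)_i=0$, and $|w_i|\le K+D$ by \eqref{eq:wclose}. Take $q_i=Kw_i/(K+D)$ and $d_i=Dw_i/(K+D)$.

For $i=i_*$, one has $(\M\sigma)_i>0$, so $q_i=-K$. At each time, some phase $t+jP/n$ lies in $(0,\theta)$ modulo $P$. By \eqref{eq:gap} and $\varepsilon'\le\varepsilon/3$, the phase of the maximizer must lie in $(0,L]$. Hence $|w_{i_*}+K_-|\le D-D'$, and $d_{i_*}=w_{i_*}+K$ satisfies $|d_{i_*}|\le D$.

With $q_0=0$ and $\psi_{1,i}=d_i$, the constructed motion solves the closed-loop system.
\end{IEEEproof}

\begin{myrem}
The two halves of Theorem~\ref{th:main} give certificates in both directions. Every probability measure in \eqref{eq:index} bounds the critical amplitude from above, and every input in \eqref{eq:dual} bounds it from below. The PDE enters only through Lemma~\ref{lem:model}.
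\end{myrem}

\begin{myrem}
Adding the linear term $-k_1\M y-k_2\M v$ of \cite{AOP}, with fixed gains, does not remove the failure in (b). Apply (b) with a slightly smaller $D$, and multiply all weights by a small constant. The relay is unchanged, and the linear term becomes small enough to be absorbed into $\psi_{1,i}$.
\end{myrem}

\section{Disturbance Propagation and ISS Analysis}\label{sec:iss}

Now let the followers also be subject to unmatched disturbances:
\begin{align}
u_{i,tt}(\varsigma,t)&=u_{i,\varsigma\varsigma}(\varsigma,t)+f_i(\varsigma,t),\label{eq:pdeP}\\
u_{i,\varsigma}(0,t)&=c_0u_{i,t}(0,t)+\int_0^\infty h(\tau)\,u_{i,t}(0,t-\tau)\,d\tau+\psi_{0,i}(t).\label{eq:loadP}
\end{align}
The functions $f_i$ and $\psi_{0,i}$ are measurable, and their size is
\[
N_i(t)=\esssup_{0\le\tau\le t}\big(|\psi_{0,i}(\tau)|+\|f_i(\cdot,\tau)\|_\infty\big).
\]
Some restriction on $N_i$ is unavoidable with a bounded control. For $h=0$,
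\[
\frac{d}{dt}\Big(\int_0^1\tilde u_{i,t}\,d\varsigma+c_0\tilde u_i(0,t)\Big)=w_i-\psi_{0,i}+\int_0^1f_i\,d\varsigma ,
\]
so $\psi_{0,i}=0$ and a constant $f_i>K+D$ make the error unbounded.

\begin{mythm}\label{th:iss}
Consider the followers \eqref{eq:pdeP}, \eqref{eq:loadP}, \eqref{eq:act} with the protocol \eqref{eq:protocol}. Let Assumptions~\ref{as:graph}--\ref{as:data} hold and let $\gamma(k)<\mu$. There are $N_*,C,\lambda>0$, depending only on $c_0,h,k,K,D$, with the following property. If $N_j(t)\le N_*$ for all $j$ and $t$, then the closed loop has a unique global solution, $\sigma(t)=0$ for $t\ge T_0:=CX$, and
\begin{equation}\label{eq:iss}
\max_{\varsigma\in[0,1]}|\tilde u_i(\varsigma,t)|\le CXe^{-\lambda(t-T_0)_+}+CN_i(t),\qquad i=1,\dots,n .
\end{equation}
\end{mythm}
\begin{IEEEproof}
The waves of follower $i$ now satisfy $A_t+A_\varsigma=B_t-B_\varsigma=f_i/2$. Each passage along the string adds a term bounded by $N_i(t)/2$, and $\zeta$ in \eqref{eq:left} is replaced by $\zeta+\psi_{0,i}$. Since $N_i$ is nondecreasing, parts (b) and (c) of Lemma~\ref{lem:model} hold with $Xe^{-\lambda t}$ replaced by $Xe^{-\lambda t}+N_i(t)$. The signals $A^0$ and $v^0$ still do not depend on the control, so the proof of well-posedness is unchanged.

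Identity \eqref{eq:key} holds with $|\xi_i|\le C_1(Xe^{-\lambda t}+N_i(t))$. Set $N_*=\Delta/(2C_1)$. Then \eqref{eq:S} holds with $\Delta/2$ in place of $\Delta$. As before, $\sigma=0$ for $t\ge CX$, and \eqref{eq:yv} holds with no disturbance term. The perturbed form of Lemma~\ref{lem:model}(c) gives \eqref{eq:iss}.
\end{IEEEproof}

\begin{myrem}
The right side of \eqref{eq:iss} contains neither the leader's input, nor the matched disturbances, nor the disturbances of other followers. A follower with $N_i=0$ tracks the leader asymptotically even when all its information passes through disturbed agents.
\end{myrem}

\section{Explicit Tuning Rules}\label{sec:explicit}

This section treats the agents of \cite{AOP}, that is $h=0$, without unmatched disturbances. Put
\[
r=\frac{1-c_0}{1+c_0},\qquad \rho=|r|,\qquad c_*=\max\{c_0,c_0^{-1}\}=\frac{1+\rho}{1-\rho}.
\]
Identify the measure $\sum_jm_j\delta_{2j}$ with the power series $\sum_jm_jx^j$. Then $R=rx$ and $G=(1+rx)/(1-rx)$. For two series $\alpha$ and $\beta$, the relation $(1-\alpha)G=1+\beta$ is equivalent to
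\begin{equation}\label{eq:series}
\alpha(x)(1+rx)+\beta(x)(1-rx)=2rx .
\end{equation}

\subsection{Constant displacement gain}

Define
\[
\Theta_1(c_0)=\begin{cases}
1/c_0,&0<c_0\le\frac12,\\[2pt]
\dfrac{2c_0^2-c_0+1}{3c_0-1},&\frac12<c_0\le1,\\[8pt]
\dfrac{3c_0-1}{3-c_0},&1<c_0<3,\\[6pt]
+\infty,&c_0\ge3 .
\end{cases}
\]

\begin{mythm}\label{th:const}
Let $h=0$ and $c_0>0$.

(a) If $K>\Theta_1(c_0)D$, the conclusions of Theorems~\ref{th:main}(a) and~\ref{th:iss} hold for every $k>0$ such that $\rho e^{2k}\le1$ when $c_0\le\frac12$, or $2\rho e^{2k}\le1$ when $\frac12<c_0<3$.

(b) If $K<\Theta_1(c_0)D$, the conclusion of Theorem~\ref{th:main}(b) holds for every $k>0$.
\end{mythm}
\begin{IEEEproof}
Let $\gamma_*=\min\{r,2r^2/(1-r)\}$ for $r\ge0$, and $\gamma_*=\min\{2\rho,1\}$ for $r<0$. Substitution gives $\Theta_1=(1+\gamma_*)/(1-\gamma_*)$. It therefore suffices to show that $\gamma(k)\ge\gamma_*$ for all $k>0$, with equality for the gains in (a).

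\emph{Lower bound.} By Lemma~\ref{lem:dual}(a), only probability measures with compact support in $(0,\infty)$ need to be considered. Let $\alpha_j\ge0$ and $\beta_j$ be the atoms of $\alpha$ and $\beta_\alpha$ at $2j$. Since $G$ is carried by the even integers and $k\bar\alpha*G$ has no atoms, the corresponding series satisfy \eqref{eq:series}. In particular, $\alpha_1+\beta_1=2r$.

If $r<0$, this gives $\|\beta_\alpha\|\ge|\beta_1|\ge2\rho$. If $r\ge0$, evaluating \eqref{eq:series} at $x=1$ gives
\[
-(1-r)\sum_{j\ge2}\beta_j=r(\alpha_1-\beta_1)+(1+r)\sum_{j\ge2}\alpha_j\ge2r(r-\beta_1).
\]
Hence $\|\beta_\alpha\|\ge|\beta_1|+\frac{2r}{1-r}(r-\beta_1)_+$. The right side is smallest at $\beta_1=0$ or $\beta_1=r$, so it is at least $\gamma_*$.

\emph{Upper bound.} The following pairs $(\alpha^+,\beta^+)$ satisfy \eqref{eq:series}:
\[
\Big(rx,\ rx\Big)\ \text{if }r\ge\tfrac13,\qquad
\Big(2rx,\ -\frac{2r^2x^2}{1-rx}\Big)\ \text{if }0\le r<\tfrac13,\qquad
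\Big(\frac{2\rho^2x^2}{1-\rho x},\ 2rx\Big)\ \text{if }-\tfrac12<r<0 .
\]
In each case $\alpha^+\ge0$ and $\|\beta^+\|=\gamma_*$. The restriction on $k$ in (a) says that $\int e^{ks}d\alpha^+(s)\le1$. Define $\alpha$ by $\delta-\alpha=(\delta-\alpha^+)*(\delta-ke^{-kt})$, that is,
\[
\alpha=\alpha^++ke^{-kt}\Big(1-\int_{[0,t]}e^{ks}\,d\alpha^+(s)\Big).
\]
This measure is nonnegative. It has mass one because $\delta-ke^{-kt}$ has mass zero. Since $(\delta-ke^{-kt})*(\delta+k\one)=\delta$, one obtains $\beta_\alpha=\beta^+$, and so $\gamma(k)\le\gamma_*$.
\end{IEEEproof}

\subsection{Time-varying displacement gain}

For constant $k>0$, the integrator in $G_k$ restricts the multiplier to probability measures. If $ky$ stays small, it can instead be treated as a perturbation, and signed multipliers become available. This lowers the threshold to
\[
\Theta_2(c_0)=\max\{1,\ c_0-1,\ c_0^{-1}-1\}.
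\]
Let $\sigma=v+k(t)y$ in \eqref{eq:protocol}, where the schedule $k(t)\ge0$ is bounded, measurable and common to all followers. The proof of well-posedness in Theorem~\ref{th:main} applies without change.

\begin{mythm}\label{th:sched}
Let $h=0$ and $c_0>0$.

(a) If $K>\Theta_2(c_0)D$, there is $\kappa>0$, depending only on $c_0,K,D$, such that with $k(t)=\kappa/(1+t)$ and under Assumptions~\ref{as:graph} and~\ref{as:data},
\[
\max_i\max_{\varsigma\in[0,1]}|\tilde u_i(\varsigma,t)|\le C_X(1+t)^{-\kappa}.
\]
The constant $C_X$ depends only on $c_0,K,D$ and $X$.

(b) If $K<\Theta_2(c_0)D$, then for every bounded measurable schedule $k(t)\ge0$ there are a fixed rooted graph and data satisfying Assumption~\ref{as:data} for which \eqref{eq:goal} fails. For $K>D$, the graph can be taken to be a directed ring in which every follower also receives data from the leader.
\end{mythm}
\begin{IEEEproof}
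(a) Let $p=1$ if $\rho\le\frac13$, and $p=(1-\rho)^2/(\rho(1+\rho))$ otherwise. The series
\[
\alpha=p\,\frac{2rx}{1+rx}+(1-p)rx,\qquad \beta=(1-p)rx
\]
satisfy \eqref{eq:series}, and
\[
\|\alpha\|\le\frac{2p\rho}{1-\rho}+(1-p)\rho\le1,\qquad \|\beta\|=\frac{(3\rho-1)_+}{1+\rho},\qquad \frac{1+\|\beta\|}{1-\|\beta\|}=\Theta_2(c_0).
\]
Hence $\Delta=K-D-\|\beta\|(K+D)>0$. Truncate $\alpha$ to a polynomial of high degree and redefine $\beta=(1-\alpha)G-1$. The inequalities $\|\alpha\|\le1$ and $\Delta>0$ persist. By \eqref{eq:io},
\[
\sigma_i=\alpha*\sigma_i+w_i+\beta*w_i+\xi_i,\qquad \xi_i=(\delta-\alpha)*(v_i^0+ky_i).
\]

Since $\|G\|=c_*$, one has $|v_i|\le c_*(K+D)+CXe^{-\lambda t}$ and $|y_i|\le c_*(K+D)t+CX$. Take
\[
\kappa=\min\Big\{\lambda,\ \frac{\Delta}{8c_*(K+D)}\Big\}.
\]
Then $S=\max_i|\sigma_i|\le C(1+X)$ and $|\xi_i|\le\Delta/4+CX/(1+t)$. The argument that led to \eqref{eq:S} now gives $S\le(|\alpha|*S-\Delta/2)_+$ for $t\ge CX$.

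By Lemma~\ref{lem:scalar}(b), $\sigma=0$ for $t\ge C(1+X)$. From then on $\dot y_i=-\kappa y_i/(1+t)$, so $|y_i|+|v_i|\le C_X(1+t)^{-\kappa}$ for all $t$. Since $\kappa\le\lambda$, Lemma~\ref{lem:model}(c) applies and gives the claim.

(b) If $K\le D$, the constant solution in the proof of Theorem~\ref{th:main}(b) works for every schedule. Let $D<K<(c_*-1)D$, and put
\[
\nu=\frac{K}{c_*-1}=\frac{K(1-\rho)}{2\rho}<D .
\]
Take $n=2m$ followers, indexed modulo $2m$, with $a_{i,i-1}=\theta$ and $a_{i0}=1-\theta$, where $\theta\in(0,1)$. Define two sequences on $\mathbb Z$ by
\[
V_l=\nu\theta^l\quad(0\le l<m),\qquad V_{l+m}=-V_l,\qquad U_l=\sum_{j\ge1}\rho^jV_{l-j}.
\]
Then $U_{l+1}=\rho(V_l+U_l)$ and $|2U_l|\le K$. The difference $V_l-\theta V_{l-1}$ vanishes unless $m$ divides $l$, and it is positive for $l=0$. As $m\to\infty$ with $\theta^m\to1$, dominated convergence gives $2U_0\to-K$. Fix $m$ and $\theta$ so that $|2U_0+K|\le D-\nu$.

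Let $\chi$ be a square wave with values $\pm1$, zero mean and a period that divides $2$. Take the period so small that $\bar\chi(t)=\int_0^t\chi$ satisfies $k(t)|\bar\chi(t)|<1$. Put $\iota=-\sgn r$. For $t\in[2j,2j+2)$ and $j\in\mathbb Z$, set
\[
y_i=\iota^j\bar\chi\,V_{i+j},\qquad v_i=\iota^j\chi\,V_{i+j},\qquad A_i=-\iota^j\chi\,U_{i+j},\qquad w_i=v_i-2A_i=\iota^j\chi\,(V_{i+j}+2U_{i+j}).
\]
Since $\bar\chi(2j)=0$, each $y_i$ is Lipschitz and $\dot y_i=v_i$. The recursion for $U$ gives $A_i(t+2)=r(v_i-A_i)(t)$, which is equivalent to $v_i=G*w_i$. By Lemma~\ref{lem:model}(d), these signals define a motion of the strings, with the leader at rest. Moreover,
\[
(\M\sigma)_i=\iota^j(\chi+k\bar\chi)(V_{i+j}-\theta V_{i+j-1}).
\]

If $m$ does not divide $i+j$, this expression vanishes and $|w_i|\le K+D$. Then $w_i$ splits into an admissible control and disturbance. If $i+j\equiv0$ modulo $2m$, then $q_i=-K\iota^j\chi$, and $d_i=\iota^j\chi(\nu+2U_0+K)$ is bounded by $D$. The case $i+j\equiv m$ follows by changing signs. The motion is thus a periodic closed-loop solution with $y\not\equiv0$, and \eqref{eq:goal} fails.
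\end{IEEEproof}

\begin{myrem}
The simulations in \cite{AOP} use $c_0=2.5$. With a constant displacement gain, the critical amplitude for this string is $13D$, and it is attained for every $k\le\frac12\ln\frac76$. With a decreasing gain it is $1.5D$. For $\frac12\le c_0\le2$, the decreasing gain needs only $K>D$, as integrator agents do.
\end{myrem}

\section{Conclusion}\label{sec:concl}

For strings with a strictly passive load, a memoryless boundary relay can track a leader with an unknown bounded input on every directed switching network that stays rooted. Apart from the borderline case, one number computed from a single agent decides whether given gains achieve this for all admissible matched disturbances. When they do, the convergence estimate and the ISS estimate for small unmatched disturbances are independent of the network.

The lower bounds concern the relay protocol, and they use matched disturbances that differ between followers. A smaller amplitude may suffice when only the leader's input is unknown, or for dynamic protocols that exchange additional signals. These questions, the borderline case $\gamma(k)=\mu$, and the effect of communication delays are not settled here.

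\end{document}
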